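\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bop}{\noindent\textbf{Proof. }}
\newcommand{\eop}{\hfill$\blacksquare$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Sd}{\mathbb{S}_\delta}
\newcommand{\Pu}{\mathcal{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Existence of an Optimal Feedback Control for a fully coupled non degenerate FBSDE without convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}: We minimize the initial value of the scalar backward component of a controlled forward-backward stochastic differential equation (FBSDE). All coefficients, including the diffusion matrix $\sigma$, may depend on $(t,x,y,z)$ and on the control, which ranges over a compact metric space. They are Borel in $(t,x)$ and continuous in the other variables. We assume that $\sigma$ is bounded and uniformly non degenerate, the drift is bounded, the terminal function is bounded and continuous, and the generator has linear growth in $(y,z)$. The formulation is weak: the backward equation contains a martingale orthogonal to the Brownian motion, and the minimum is taken over all controls and all associated solutions. We prove that a single Borel feedback $\hat u(t,x)$ attains the minimum for every initial condition. No convexity, Lipschitz, monotonicity or smallness condition is needed, and the algebraic equation $z=p\,\sigma(t,x,y,z,u)$ may have several solutions. For bounded non degenerate $\sigma$, this answers a question of Bahlali, Kebiri, Mezerdi and Mtiraoui \cite{BKMM}.

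\medskip
\noindent\textbf{Keywords:} Optimal control, fully coupled forward-backward stochastic differential equations, feedback control, strict control, Hamilton-Jacobi-Bellman equation, measurable coefficients.

\section*{Introduction}

An optimal control for an FBSDE is usually obtained in two steps. Compactness gives a relaxed optimal control, and a convexity condition of Filippov type makes it strict. This was done for decoupled systems in \cite{BLRT,BGM}; see also \cite{BKMT}. Bahlali, Kebiri, Mezerdi and Mtiraoui \cite{BKMM} treated coupled systems with bounded Lipschitz coefficients $b(x,y,u)$, $\sigma(x,y)$, $f(x,y,z,u)$, a non degenerate $\sigma$, and a convexity condition involving both $u$ and $z$. In \cite{BKM}, non degeneracy is replaced by monotonicity. The case where $\sigma$ depends on $z$ and $u$ is posed as an open problem at the end of \cite{BKMM}.

For such $\sigma$, the dynamic programming principle and the Hamilton-Jacobi-Bellman (HJB) equation were established by Li and Wei \cite{LW} and by Hu, Ji and Xue \cite{HJX}, under Lipschitz conditions combined with monotonicity or smallness. Weak solutions of uncontrolled FBSDEs are studied in \cite{MZZ,WZ}. For controlled diffusions with measurable coefficients and no backward component, de Feo \cite{dF} obtains optimal feedbacks when the diffusion matrix is continuous. Criens \cite{Cr} and Criens, Park and Park \cite{CPP} obtain optimal relaxed controls when it is only measurable.

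In this paper we construct an optimal strict control when every coefficient depends on every variable, without convexity or Lipschitz continuity. The problem is the following. Let $T>0$, let $\U$ be a compact metric space, and let
\[
(b,\sigma,f):[0,T]\times\R^d\times\R\times\R^d\times\U\to\R^d\times\R^{d\times d}\times\R,
\qquad \Phi:\R^d\to\R .
\]
The variable $z$ and all gradients are row vectors. For $s\in[t,T]$ consider
\begin{equation}\label{fbsde}
\left\{
\begin{array}{l}
dX_s=b(s,X_s,Y_s,Z_s,u_s)\,ds+\sigma(s,X_s,Y_s,Z_s,u_s)\,dW_s,\\
dY_s=-f(s,X_s,Y_s,Z_s,u_s)\,ds+Z_s\,dW_s+dM_s,\\
X_t=x,\quad Y_T=\Phi(X_T),\quad M_t=0,\quad \langle M,W\rangle=0 .
\end{array}\right.
\end{equation}

\begin{definition}
An admissible system at $(t,x)$ consists of:
\begin{itemize}
\item a filtered probability space satisfying the usual conditions and carrying a $d$-dimensional Brownian motion $W$ on $[t,T]$;
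\item a strict control, that is, a progressively measurable $\U$-valued process $u$;
\item a solution of \eqref{fbsde} such that $X,Y$ are continuous and adapted, $Z$ is predictable, $M$ is a square integrable martingale, and $\E[\sup_s(|X_s|^2+|Y_s|^2)+\int_t^T|Z_s|^2ds]<\infty$.
\end{itemize}
Its cost is $Y_t$. It is optimal if its cost is a constant which is an almost sure lower bound for the cost of every admissible system at $(t,x)$.
\end{definition}

The notion of solution is that of \cite{BLRT,BKMM}; in particular the probability space may vary with the control. A control may have several solutions or none, so we minimize over the solutions as well.

\medskip\noindent\textbf{Assumption (A).} There are constants $K,\lambda>0$ such that:
\begin{itemize}
\item\textbf{(A1)} $b,\sigma,f$ are Borel in $(t,x)$ and continuous in $(y,z,u)$, and $\Phi$ is continuous.
\item\textbf{(A2)} $|b|,|\sigma|,|\Phi|\le K$ and $|f(t,x,y,z,u)|\le K(1+|y|+|z|)$.
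\item\textbf{(A3)} $\sigma\sigma^*\ge\lambda I$.
\end{itemize}

\noindent\textit{The Hamilton-Jacobi-Bellman equation}

Write $Q=[0,T)\times\R^d$, $\xi=(t,x)$, $a=\frac12\sigma\sigma^*$ and
\[
H(\xi,y,z,p,A,u)=\tr\big(a(\xi,y,z,u)A\big)+p\,b(\xi,y,z,u)+f(\xi,y,z,u).
\]
Formally, the value function satisfies $V(T,\cdot)=\Phi$ and
\begin{equation}\label{hjb}
\partial_tV+\min\big\{H(\xi,V,z,DV,D^2V,u):\ u\in\U,\ z=DV\sigma(\xi,V,z,u)\big\}=0 .
\end{equation}
The constraint is the algebraic equation of the four step scheme \cite{MPY}. It also appears in stochastic target problems \cite{ST}.

There are two difficulties. First, the algebraic equation is solvable by Brouwer's theorem, but not uniquely, so the Hamiltonian in \eqref{hjb} is only lower semicontinuous in $(V,DV)$. As a result, the relation $Y_s=V(s,X_s)$, on which \cite{BLRT,BKMM} rely, can fail for every admissible system (Proposition \ref{example}). Second, the coefficients are only measurable, so the classical and Sobolev regularity theories do not apply to $V$.

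We select a feedback from the pointwise derivatives of $V$ and introduce the largest cost $V^+$ that this feedback can produce. We then construct a solution that stays between $V$ and $V^+$. Both functions equal $\Phi$ at time $T$, so the terminal condition holds automatically. A fixed point argument shows that the requirements at the two barriers are compatible where the barriers touch.

Several ingredients are borrowed. The penalization is modelled on Lepeltier and San Mart\'{\i}n \cite{LSM}, and the cut-off equation is Krylov's \cite{K17}. The proof of almost everywhere differentiability adapts ideas of \cite{Tr,CCKS,KW}. Regularizing a supersolution at the price of changing the coefficients on a small set goes back to Jensen \cite{J}, and is used for control problems in \cite{CPP}. Confining a diffusion by conditions at the boundary is the idea of stochastic viability \cite{AD}.

Section 1 states the results and Section 2 proves the main theorem. The appendix contains the proof of a technical lemma, the reduction to a bounded generator, and the example.

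\section{The main results}

\begin{theorem}\label{main}
Assume \textbf{(A)}. There exist bounded continuous functions $V\le V^+$ on $\bar Q$, locally H\"older continuous on $Q$ and equal to $\Phi$ at time $T$, and Borel maps $\hat u:Q\to\U$ and $\hat z:Q\times\R\to\R^d$, such that the following holds for every $(t,x)\in Q$.

\smallskip\noindent
1) Every admissible system at $(t,x)$ satisfies $Y_t\ge V(t,x)$ a.s. If its control is $u_s=\hat u(s,X_s)$, it also satisfies $Y_t\le V^+(t,x)$ a.s.

\smallskip\noindent
2) For every $y_0\in[V(t,x),V^+(t,x)]$ there is an admissible system at $(t,x)$ with
\[
u_s=\hat u(s,X_s),\qquad Z_s=\hat z(s,X_s,Y_s),\qquad Y_t=y_0 .
\]
In particular, $y_0=V(t,x)$ gives an optimal admissible system whose control is the feedback $\hat u$, and $V$ is the value function.
\end{theorem}

Assumption (A) of \cite{BKMM} implies ours. Theorem \ref{main} therefore contains the main theorem of that paper and removes its convexity hypothesis (H). The next result explains why a second barrier is needed.

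\begin{proposition}\label{example}
There are bounded continuous data satisfying \textbf{(A)}, with $d=1$, for which $V$ is smooth but no admissible system at any $(t,x)\in Q$ satisfies $Y_s=V(s,X_s)$ on $[t,T]$.
\end{proposition}

\section{Proof}

A Girsanov transformation (Appendix B) reduces the theorem to the case of a bounded generator. We thus assume $|f|\le K$. Every admissible system then satisfies $|Y|\le L:=K+KT$.

Let $\Sd$ be the set of symmetric matrices with eigenvalues in $[\delta,1/\delta]$, and fix $\delta\in(0,1]$ such that $a\in\Sd$. Let $\Pu^-(A)$ and $\Pu^+(A)$ be the minimum and maximum of $\tr(\alpha A)$ over $\alpha\in\Sd$. We denote open balls by $\Ball_r(x)$ and put
\[
\rho(t,x)=|t|+|x|^2,\qquad C_r(t,x)=[t,t+r^2)\times\Ball_r(x),\qquad \Pi_n=[0,T)\times\Ball_n(0).
\]
The parabolic boundary of such a cylinder $\Pi$ is $\partial'\Pi=\bar\Pi\setminus\Pi$. Density points are defined with the cylinders $C_r$. A triple $(q,p,A)$ is a \emph{subjet} of $v$ at $\xi$ if
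\[
v(\xi+h)\ge v(\xi)+qh_0+ph'+\tfrac12\langle Ah',h'\rangle+o(\rho(h))
\quad\text{as } h=(h_0,h')\to0,\ h_0\ge0 .
\]
If equality holds, for both signs of $h_0$, we say that $v$ is \emph{twice differentiable} at $\xi$ and write $(q,p,A)=(\partial_tv,Dv,D^2v)(\xi)$. An It\^o process $dX=\beta\,ds+S\,dW$ is called \emph{regular} if $\beta$ is bounded and $\frac12SS^*\in\Sd$.

We use the following known results.

\begin{itemize}
\item\textbf{(T1)} (\cite[Chapter 2]{K80}). A regular process satisfies Krylov's estimate $\E\int_t^T|g(s,X_s)|ds\le C\|g\|_{L^{d+1}(Q)}$, where $C$ depends only on $d,\delta,T$ and the bound of $\beta$. It\^o's formula holds for $v(s,X_s)$, $v\in W^{1,2}_{d+3}(\Pi_n)$, up to the exit time from $\Pi_n$. An SDE with bounded Borel coefficients and uniformly non degenerate diffusion has a weak solution.

\item\textbf{(T2)} (\cite[Theorem 1.14]{K17}, applied to $-v$). Let $F(\xi,y,p,A)$ be measurable in $\xi$ and continuous in $(y,p,A)$, with $|F(\xi,y,p,0)|\le K(1+|p|)$ and
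\[
\Pu^-(A')\le F(\xi,y,p,A+A')-F(\xi,y,p,A)\le\Pu^+(A').
\]
For smooth $g$, there is $v\in W^{1,2}_{d+3}(\Pi_n)$ with $v=g$ on $\partial'\Pi_n$ and
$\partial_tv+\min\{F(\xi,v,Dv,D^2v),\Pu^-(D^2v)+n\}=0$ a.e.

\item\textbf{(T3)} (\cite{KS}, \cite[Chapter VII]{Lie}). Let $v\in W^{1,2}_{d+3}(\Pi_n)$. If $\partial_tv+\Pu^-(D^2v)\le C(|v|+|Dv|)$ a.e. and $v\ge0$ on $\partial'\Pi_n$, then $v\ge0$. If $\partial_tv+\tr(\alpha D^2v)+Dv\,\beta+g=0$ a.e. with $\alpha\in\Sd$, then $v$ satisfies local H\"older estimates depending only on $d,\delta$, the bounds of $\beta,g,v$ and the distance to $\partial'\Pi_n$.

\item\textbf{(T4)} (Krylov-Tso estimate, \cite{Tso}, \cite[Chapter VII]{Lie}). Let $v\in W^{1,2}_{d+3}(C_r)$, with $v\ge0$ on $\partial'C_r$ and $\mu:=-\min v>0$. Let $\Sigma$ be the set of $(t,x)\in C_r$ for which there is $p$, $|p|\le\mu/r$, such that $v(s,x')\ge v(t,x)+p(x'-x)$ for all $(s,x')\in C_r$ with $s\ge t$. Then $\partial_tv\ge0$, $D^2v\ge0$ and $|Dv|\le\mu/r$ a.e. on $\Sigma$, and $\mu^{d+1}\le c_d\,r^d\int_\Sigma\partial_tv\det D^2v$. Consequently, if $\partial_tv+\Pu^-(D^2v)\le\Lambda$ a.e. on $\Sigma$, then
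\[
|\Sigma|\ge c(d,\delta)\,\big(\mu/(\Lambda r^2)\big)^{d+1}\,|C_r| .
\]

\item\textbf{(T5)} (\cite[Appendix 2]{K87}). A finite function which is convex in $x$ and monotone in $t$ is twice differentiable a.e.
\end{itemize}

We also use two facts on measurability. By the Scorza-Dragoni theorem, $Q$ is exhausted, up to a null set, by increasing compact sets $E$ such that the coefficients are jointly continuous on $E\times\R\times\R^d\times\U$. We call them \emph{continuity sets}. Next, a Borel subset of a product of Polish spaces with non-empty compact sections has a Borel selector \cite[Theorem 28.8]{Ke}.

\subsection{Construction of an approximating HJB equation}

We penalize the coupling and the algebraic equation by setting
\[
H_n(\xi,y,p,A)=\inf_{y',z,u}\big\{H(\xi,y',z,p,A,u)+n|y'-y|+n|z-p\,\sigma(\xi,y',z,u)|\big\}.
\]
The infimum can be restricted to a countable dense set, so $H_n$ is Borel. It is Lipschitz in $(y,p,A)$, and its increments in $A$ lie between $\Pu^-$ and $\Pu^+$. By Brouwer's theorem, the bounded continuous map $z\mapsto p\,\sigma(\xi,y,z,u)$ has a fixed point. Both penalties can thus be made to vanish, and $|H_n(\xi,y,p,0)|\le K(1+|p|)$ for all $n$.

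Choose smooth functions $\Phi_n$ converging locally uniformly to $\Phi$, with $-L\le\Phi_n\le\Phi$ and $\Phi_n(x)=-L$ for $|x|\ge n$. By (T2) there is $V_n\in W^{1,2}_{d+3}(\Pi_n)$, equal to $\Phi_n$ on $\partial'\Pi_n$, such that a.e.
\begin{equation}\label{hjbn}
\partial_tV_n+\min\big\{H_n(\xi,V_n,DV_n,D^2V_n),\ \Pu^-(D^2V_n)+n\big\}=0 .
\end{equation}
At every point where \eqref{hjbn} holds we have, for all $(y,z,u)$,
\begin{equation}\label{sub}
\partial_tV_n+H(\xi,y,z,DV_n,D^2V_n,u)\ge-n|y-V_n|-n|z-DV_n\sigma(\xi,y,z,u)|,
\end{equation}
and also
\begin{equation}\label{pucci}
\partial_tv+\Pu^-(D^2v)\le K(1+|Dv|)\qquad\text{for } v=V_n\text{ and } v=-V_n .
\end{equation}

\begin{lemma}\label{lower}
$(i)$ Along a subsequence, $V_n$ converges locally uniformly on $\bar Q$ to a bounded continuous function $V$, which is locally H\"older continuous on $Q$ and satisfies $V(T,\cdot)=\Phi$.

$(ii)$ Every admissible system at $(t,x)$ satisfies $Y_t\ge V(t,x)$ a.s.
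\end{lemma}

\bop $(i)$ Take a convex combination of the coefficients that realize the two inequalities \eqref{pucci}. This gives
$\partial_tV_n+\tr(\alpha_nD^2V_n)+DV_n\beta_n+g_n=0$ a.e., with Borel $\alpha_n\in\Sd$ and $|\beta_n|,|g_n|\le K$. By (T1),
\[
V_n(t,x)=\E\Big[\Phi_n(X_\tau)+\int_t^\tau g_n(s,X_s)\,ds\Big],
\]
where $X$ is a regular process started at $(t,x)$, with drift bounded by $K$, and $\tau$ is its exit time from $\Pi_n$. Hence $|V_n|\le L+KT$. Moreover $V_n(t,x)-\Phi(x)\to0$, locally uniformly in $x$, as $(t,n)\to(T,\infty)$. The H\"older estimate in (T3) and the Arzel\`a-Ascoli theorem give $(i)$.

$(ii)$ Let $n>|x|$ and let $\tau$ be the exit time of $(s,X_s)$ from $\Pi_n$. On $[t,\tau]$ put
\[
\Delta_s=Y_s-V_n(s,X_s),\qquad \zeta_s=Z_s-DV_n(s,X_s)\,\sigma(s,X_s,Y_s,Z_s,u_s).
\]
Then $\Delta$ is bounded, and $\Delta_\tau\ge0$ by the choice of $\Phi_n$. By (T1) and \eqref{sub} with $(y,z,u)=(Y_s,Z_s,u_s)$,
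\[
d\Delta_s=-g_s\,ds+\zeta_s\,dW_s+dM_s,\qquad g_s\ge-n|\Delta_s|-n|\zeta_s| .
\]
Let $\Gamma_t=1$ and $d\Gamma_s=-n\Gamma_s\big(\mathrm{sgn}(\Delta_s)\,ds+\zeta_s|\zeta_s|^{-1}dW_s\big)$, with $0/0=0$. Since $\langle M,W\rangle=0$, the product $\Gamma\Delta$ is a local supermartingale. It is dominated by a multiple of the integrable variable $\sup\Gamma$. Thus $\Delta_t\ge\E[\Gamma_\tau\Delta_\tau|\mathcal F_t]\ge0$, and we let $n\to\infty$. \eop

From now on, $(V_n)$ denotes this subsequence. The next lemma uses only \eqref{pucci} and is proved in Appendix A.

\begin{lemma}\label{jets}
$(i)$ $V$ is twice differentiable a.e.

$(ii)$ Let $(q,p,A)$ be a subjet of $V$ at $\xi\in Q$, and let $E$ be a measurable set of density one at $\xi$. There are $n_j\to\infty$ and $\xi_j\in E$, $\xi_j\to\xi$, such that \eqref{hjbn} holds for $V_{n_j}$ at $\xi_j$ and
\[
DV_{n_j}(\xi_j)\to p,\qquad \partial_tV_{n_j}(\xi_j)\ge q-1/j,\qquad D^2V_{n_j}(\xi_j)\ge A-I/j .
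\]
In particular $q+\Pu^-(A)\le K(1+|p|)$. The same conclusions hold for subjets of $-V$, with the derivatives of $-V_{n_j}$.
\end{lemma}

\subsection{Construction of the feedback and of the upper barrier}

\begin{lemma}\label{select}
There are Borel maps $\hat u:Q\to\U$ and $z^-:Q\to\R^d$ such that, a.e.,
\[
z^-=DV\sigma(\xi,V,z^-,\hat u),\qquad \partial_tV+H(\xi,V,z^-,DV,D^2V,\hat u)\le0 .
\]
\end{lemma}

\bop For a.e. $\xi$, the function $V$ is twice differentiable at $\xi$, with derivatives $(q,p,A)$, and $\xi$ is a density point of a continuity set $E$. Take $n_j,\xi_j$ from Lemma \ref{jets} and put $y_j=V_{n_j}(\xi_j)$, $p_j=DV_{n_j}(\xi_j)$. By \eqref{hjbn} and monotonicity in $A$,
\[
q-1/j+\min\big\{H_{n_j}(\xi_j,y_j,p_j,A-I/j),\ \Pu^-(A-I/j)+n_j\big\}\le0 .
\]
The second entry of the minimum tends to infinity. So for large $j$ there are $(y_j',z_j,u_j)$ with
\[
q+H(\xi_j,y_j',z_j,p_j,A,u_j)+n_j|y_j'-y_j|+n_j|z_j-p_j\sigma(\xi_j,y_j',z_j,u_j)|\le C/j .
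\]
The term in $H$ is bounded. Hence $y_j'\to V(\xi)$ and $z_j-p_j\sigma(\xi_j,y_j',z_j,u_j)\to0$, and in particular $(z_j)$ is bounded. Since $\xi_j\in E$, any limit point of $(z_j,u_j)$ satisfies the two required relations at $\xi$. The pairs satisfying them form a compact set, so there is a Borel selector. \eop

We now substitute $u=\hat u(\xi)$ in $b,\sigma,f,H$ and drop $u$ from the notation. The new coefficients satisfy \textbf{(A)} with a one-point control set. So do the \emph{reflected data}
\[
b(\xi,-y,-z),\qquad\sigma(\xi,-y,-z),\qquad-f(\xi,-y,-z),\qquad-\Phi,
\]
which govern $(X,-Y,-Z,-M)$. Apply the preceding construction to them, along a further subsequence, and change signs. We obtain functions $V_n^+\to V^+$ and a Borel map $z^+$. Lemma \ref{lower}, for the original and the reflected data, gives assertion 1) of Theorem \ref{main}. Writing $V^-=V$, we have a.e.
\begin{equation}\label{barriers}
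z^\pm=DV^\pm\sigma(\xi,V^\pm,z^\pm),\qquad
\pm\big[\partial_tV^\pm+H(\xi,V^\pm,z^\pm,DV^\pm,D^2V^\pm)\big]\ge0 .
\end{equation}

The following lemma replaces uniqueness for the algebraic equation.

\begin{lemma}\label{contact}
We have $V^-\le V^+$. Moreover, the Borel maps $z^\pm$ in \eqref{barriers} can be chosen so that $z^-=z^+$ on $\{V^-=V^+\}$.
\end{lemma}

\bop Put $\Delta=V_n^+-V_n$. At a.e. $\xi\in\Pi_n$, take $y=V_n(\xi)$ and a solution $z$ of $z=DV_n\sigma(\xi,y,z)$. Inequality \eqref{sub} with $u=\hat u(\xi)$ and its reflected version give
\begin{align*}
\partial_tV_n+H(\xi,y,z,DV_n,D^2V_n)&\ge0,\\
\partial_tV_n^++H(\xi,y,z,DV_n^+,D^2V_n^+)&\le n|\Delta|+nK|D\Delta| .
\end{align*}
Hence $\partial_t\Delta+\Pu^-(D^2\Delta)\le n|\Delta|+(n+1)K|D\Delta|$. On $\partial'\Pi_n$ we have $V_n\le\Phi\le V_n^+$. By (T3), $\Delta\ge0$, and so $V^-\le V^+$.

At a.e. point $\xi$ of $\{V^-=V^+\}$, both functions are twice differentiable, and $\xi$ is a density point both of this set and of a continuity set $E$ of the substituted coefficients. At such a point the two functions have the same value $y$ and the same derivatives $(q,p,A)$. Put
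\[
\Psi(z)=p\,\sigma(\xi,y,z),\qquad G(z)=q+H(\xi,y,z,p,A).
\]
We claim that $G$ vanishes at some fixed point of $\Psi$.

Apply Lemma \ref{jets}$(ii)$ to $-V$ and use \eqref{sub} with $u=\hat u(\xi_j)$. We get $(\xi_j,y_j,p_j)\to(\xi,y,p)$, with $\xi_j\in E$, such that \emph{every} fixed point $z$ of $\Psi_j^-:=p_j\sigma(\xi_j,y_j,\cdot)$ satisfies
\[
q+H(\xi_j,y_j,z,p_j,A)\ge-C/j .
\]
The reflected data give in the same way maps $\Psi_j^+$, built from another such sequence, at whose fixed points the corresponding expression is at most $C/j$. All these maps take values in one closed ball $\mathbb D$ and converge to $\Psi$ uniformly on $\mathbb D$. By uniform continuity on compact sets, there are $\varepsilon_j\downarrow0$ such that
\[
\Psi_j^-(z)=z\ \Rightarrow\ G(z)\ge-\varepsilon_j,\qquad\quad
\Psi_j^+(z)=z\ \Rightarrow\ G(z)\le\varepsilon_j .
\]
By Brouwer's theorem, the map
\[
(z,\theta)\mapsto\Big((1-\theta)\Psi_j^-(z)+\theta\Psi_j^+(z),\ \big(0\vee(\theta+G(z))\big)\wedge1\Big)
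\]
has a fixed point $(z_j,\theta_j)$ in $\mathbb D\times[0,1]$. There are three cases.
\begin{itemize}
\item If $0<\theta_j<1$, then $G(z_j)=0$.
\item If $\theta_j=0$, then $G(z_j)\le0$ and $\Psi_j^-(z_j)=z_j$.
\item If $\theta_j=1$, then $G(z_j)\ge0$ and $\Psi_j^+(z_j)=z_j$.
\end{itemize}
In each case $|G(z_j)|\le\varepsilon_j$. Any limit point $z$ of $(z_j)$ satisfies $\Psi(z)=z$ and $G(z)=0$, which proves the claim.

Such points $z$ form a compact set. On $\{V^-=V^+\}$ we replace both $z^-$ and $z^+$ by a Borel selector of it, and by $0$ on the exceptional null set. \eop

\subsection{Regularization of the barriers}

Put $(b^\pm,\sigma^\pm,f^\pm)(\xi)=(b,\sigma,f)(\xi,V^\pm(\xi),z^\pm(\xi))$. For $\xi=(t,x)\in\bar Q$ let
\[
w_n^-(\xi)=\min_{\xi'\in[0,t]\times\R^d}\big\{V^-(\xi')+n\rho(\xi-\xi')\big\},\quad
w_n^+(\xi)=\max_{\xi'\in[0,t]\times\R^d}\big\{V^+(\xi')-n\rho(\xi-\xi')\big\}.
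\]
These functions are continuous and uniformly bounded, and each is Lipschitz in $x$, uniformly in $t$. They satisfy $w_n^-\le V^-\le V^+\le w_n^+$, and $w_n^\pm\to V^\pm$ locally uniformly. The function $n(t+|x|^2)\pm w_n^\pm$ is convex in $x$ and nondecreasing in $t$. By (T5), $w_n^\pm$ is twice differentiable a.e. We set its derivatives to zero on a Borel null set containing the other points.

\begin{lemma}\label{regul}
There are uniformly bounded Borel functions $b_n^\pm,\sigma_n^\pm,f_n^\pm$ on $Q$, with $a_n^\pm:=\frac12\sigma_n^\pm(\sigma_n^\pm)^*\in\Sd$, such that
\begin{equation}\label{wn}
\pm\big[\partial_tw_n^\pm+\tr(a_n^\pm D^2w_n^\pm)+Dw_n^\pm\,b_n^\pm+f_n^\pm\big]\ge0\quad\text{a.e.},
\end{equation}
and such that, locally in measure on $\bar Q$,
\[
\Theta_n^\pm:=(b_n^\pm,\sigma_n^\pm,f_n^\pm,Dw_n^\pm\sigma_n^\pm)\longrightarrow(b^\pm,\sigma^\pm,f^\pm,z^\pm).
\]
\end{lemma}

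\bop By reflection it suffices to treat $w_n=w_n^-$. If $\xi'$ is a minimizer for $w_n(\xi)$, with $\xi\in Q$, then
\begin{equation}\label{touch}
w_n(\xi+h)-w_n(\xi)\le V(\xi'+h)-V(\xi')
\end{equation}
for small $h$ with $h_0\ge0$. This holds for all small $h$ if the time coordinate of $\xi'$ is positive. The derivatives of $w_n$ at $\xi$, when they exist, thus form a subjet of $V$ at $\xi'$. By Lemma \ref{jets}$(ii)$,
\begin{equation}\label{pucciw}
\partial_tw_n+\Pu^-(D^2w_n)\le K(1+|Dw_n|)\quad\text{a.e.}
\end{equation}
Let $r_n$ be the positive part of $\partial_tw_n+H(\xi,V,z^-,Dw_n,D^2w_n)$. We show that
\begin{equation}\label{meas}
r_n\to0\quad\text{and}\quad Dw_n\to DV\qquad\text{locally in measure.}
\end{equation}

By Lemma \ref{jets}$(i)$, Lusin's theorem and the boundedness of $V$, the set $Q$ is exhausted, up to a null set, by increasing compact sets $E\subset(0,T)\times\R^d$ with the following properties. The function $V$ is twice differentiable at each point of $E$, its derivatives are continuous on $E$, and for some $R=R(E)$,
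\begin{equation}\label{quad}
|DV(\xi')|\le R,\qquad |V(\xi'+h)-V(\xi')-DV(\xi')h'|\le R\rho(h)
\end{equation}
whenever $\xi'\in E$ and $\xi'+h\in\bar Q$. It suffices to prove \eqref{meas} on such a set.

Let $(s,x_1),(s,x_2)\in E$ and let $e$ be a unit vector. Use \eqref{quad} from $x_1$ to $x_2$, and from each of these points to $x_2+|x_1-x_2|e$. This gives
\[
|DV(s,x_1)-DV(s,x_2)|\le6R|x_1-x_2| .
\]
For $n>3R$ define $T_n(s,x)=(s,x+DV(s,x)^*/(2n))$ on $E$. On each time section, $T_n$ multiplies distances by at least $1-3R/n$. Hence $|T_n(E)|\ge(1-3R/n)^d|E|$. Also $T_n(E)$ lies in the $R/n$-neighbourhood of the compact set $E$, so $|T_n(E)\setminus E|\to0$. It follows that $|E\setminus T_n(E)|\to0$.

Let $\xi=T_n(\xi')$ with $\xi'\in E$. By \eqref{quad},
\[
V(\xi'+h)+n\rho(\xi-\xi'-h)\ge V(\xi')+n\rho(\xi-\xi')+(n-R)\rho(h),
\]
so $\xi'$ is a minimizer for $w_n(\xi)$. If $w_n$ is twice differentiable at $\xi$, then \eqref{touch} yields
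\[
\partial_tw_n(\xi)=\partial_tV(\xi'),\qquad Dw_n(\xi)=DV(\xi'),\qquad D^2w_n(\xi)\le D^2V(\xi').
\]
If also $\xi\in E$, the derivatives of $V$ at $\xi'$ and at $\xi$ differ by $o(1)$, uniformly, because $|\xi-\xi'|\le R/n$. Together with \eqref{barriers}, this proves \eqref{meas}.

On $\{r_n\le1\}$ put $(b_n^-,\sigma_n^-,f_n^-)=(b^-,\sigma^-,f^--r_n)$. On $\{r_n>1\}$ put
\[
b_n^-=-K\,Dw_n^*/|Dw_n|,\qquad \sigma_n^-=(2\alpha_n)^{1/2},\qquad f_n^-=-K,
\]
where $0/0=0$ and $\alpha_n\in\Sd$ is a Borel choice with $\tr(\alpha_nD^2w_n)=\Pu^-(D^2w_n)$. Then \eqref{wn} holds on the first set by the definition of $r_n$, and on the second by \eqref{pucciw}. The convergence follows from \eqref{meas} and $z^-=DV\sigma^-$. \eop

\begin{lemma}\label{ito}
Let $dX=\beta\,ds+S\,dW$ be regular and let $w=w_n^-$ or $w=-w_n^+$. Almost surely, for all $s_0\le s_1$ in $[t,T]$,
\begin{align*}
w(s_1,X_{s_1})-w(s_0,X_{s_0})\le{}&\int_{s_0}^{s_1}\Big(\partial_tw+\tfrac12\tr(S_sS_s^*D^2w)+Dw\,\beta_s\Big)(s,X_s)\,ds\\
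&+\int_{s_0}^{s_1}Dw(s,X_s)S_s\,dW_s .
\end{align*}
\end{lemma}

\bop Put $w(s,\cdot)=w(0,\cdot)$ for $s<0$. Let $w^\varepsilon$ be the convolution of $w$ with $\varepsilon^{-d-2}\varphi(s/\varepsilon^2,x/\varepsilon)$, where $\varphi$ is a smooth probability density supported in $(0,1)\times\Ball_1(0)$. Then $\partial_tw^\varepsilon\le n$, $D^2w^\varepsilon\le2nI$, and $Dw^\varepsilon$ is bounded uniformly in $\varepsilon$. These derivatives converge to those of $w$ wherever $w$ is twice differentiable. By Krylov's estimate, they converge at $(s,X_s)$ for a.e. $(s,\omega)$.

Apply It\^o's formula to $w^\varepsilon$. Along a subsequence, the stochastic integrals converge uniformly a.s. The integrands of the $ds$-integrals are uniformly bounded above, so Fatou's lemma gives the inequality. \eop

\subsection{Passing to the limit}

We first interpolate between $z^-$ and $z^+$. Let $\pi(\xi,y)$ be the projection of $y$ on $[V^-(\xi),V^+(\xi)]$. Where $V^-<V^+$, put $\theta=(\pi-V^-)/(V^+-V^-)$ and
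\[
\hat z(\xi,y)=z^-\max\big\{0,1-\theta(2+|z^-|)\big\}+z^+\max\big\{0,1-(1-\theta)(2+|z^+|)\big\}.
\]
Where $V^-=V^+$, put $\hat z=z^-=z^+$, as Lemma \ref{contact} allows. The function $\hat z$ is Borel and continuous in $y$. It equals $z^-$ for $y\le V^-$ and $z^+$ for $y\ge V^+$, and $|\hat z|\le|z^-|+|z^+|$. Since $|\hat z|\le1/\min(\theta,1-\theta)$,
\begin{equation}\label{inner}
|\hat z(\xi,y)|\le C/\eta\qquad\text{if }V^-(\xi)+\eta<y<V^+(\xi)-\eta .
\end{equation}
Define $(B,S,F)(\xi,y)=(b,\sigma,f)(\xi,\pi(\xi,y),\hat z(\xi,y))$ and $\Theta=(B,S,F,\hat z)$. Then $\Theta$ is Borel in $\xi$ and continuous in $y$. Set
\[
\Theta_n=(B_n,S_n,F_n,Z_n)=
\begin{cases}
\Theta_n^-(\xi)&\text{if }y<w_n^-(\xi),\\
\Theta_n^+(\xi)&\text{if }y>w_n^+(\xi),\\
(B,S,F,\hat z\,1_{\{|\hat z|\le n\}})(\xi,y)&\text{otherwise.}
\end{cases}
\]
By Lemma \ref{regul}, there are Borel functions $k_n(\xi)$ such that
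\begin{equation}\label{kn}
\sup_y|\Theta_n(\xi,y)-\Theta(\xi,y)|\le k_n(\xi),\qquad k_n\to0\ \text{ locally in measure on }\bar Q .
\end{equation}

\medskip\noindent\textbf{Proof of Theorem \ref{main}.} It remains to prove assertion 2). Fix $(t,x)\in Q$ and $y_0\in[V^-(t,x),V^+(t,x)]$. Consider the forward system
\begin{equation}\label{sde}
\left\{
\begin{array}{l}
dX^n_s=B_n(s,X^n_s,Y^n_s)\,ds+S_n(s,X^n_s,Y^n_s)\,dW^n_s,\\
dY^n_s=-F_n(s,X^n_s,Y^n_s)\,ds+Z_n(s,X^n_s,Y^n_s)\,dW^n_s+n^{-1}d\widetilde W^n_s,\\
X^n_t=x,\quad Y^n_t=y_0,
\end{array}\right.
\end{equation}
where $(W^n,\widetilde W^n)$ is a $(d+1)$-dimensional Brownian motion vanishing at time $t$. For fixed $n$ the coefficients are bounded, and the block triangular diffusion matrix has a bounded inverse. By (T1) there is a weak solution. The processes $X^n$ are regular with bounds independent of $n$. Their laws are therefore tight, and Krylov's estimate holds uniformly in $n$.

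\medskip\noindent\textit{Step 1: confinement.} Let $e_n=2n^{-1}\sup_s|\widetilde W^n_s|$. We claim that a.s., for all $s$,
\begin{equation}\label{confine}
w_n^-(s,X^n_s)-e_n\le Y^n_s\le w_n^+(s,X^n_s)+e_n .
\end{equation}
Put $\Delta_s=Y^n_s-w_n^-(s,X^n_s)$, so that $\Delta_t\ge0$. Suppose $\Delta_{s_1}<0$, and let $s_0$ be the last zero of $\Delta$ before $s_1$. On $(s_0,s_1]$ the coefficients in \eqref{sde} are $\Theta_n^-$. The martingale $\int(Z_n-Dw_n^-S_n)\,dW^n$ has constant bracket on this interval, so it is constant there. Lemma \ref{ito} and \eqref{wn} then give
\[
\Delta_{s_1}\ge n^{-1}(\widetilde W^n_{s_1}-\widetilde W^n_{s_0})\ge-e_n .
\]
The upper bound is symmetric. Since $w_n^\pm\to V^\pm$ locally uniformly, it follows that
\[
\gamma_n:=\sup_s\ \mathrm{dist}\big(Y^n_s,[V^-(s,X^n_s),V^+(s,X^n_s)]\big)\to0\quad\text{in probability.}
\]

\noindent\textit{Step 2: tightness of $Y^n$.} Write $l_s=V^-(s,X^n_s)$ and $h_s=V^+(s,X^n_s)$. For $\eta>0$ let
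\[
R^{n,\eta}=\int_t^\cdot1_{\{l_s+\eta<Y^n_s<h_s-\eta\}}\,dY^n_s .
\]
By \eqref{inner}, its coefficients are bounded uniformly in $n$. So $(R^{n,\eta})_n$ is tight in $C([t,T])$.

Let $I\subset[t,T]$ be an interval, $s_0\in I$, and $o_I=\osc_Il+\osc_Ih$. The range $Y^n(I)$ is an interval contained in $[l_{s_0}-o_I-\gamma_n,\ h_{s_0}+o_I+\gamma_n]$. Consider the possibly empty interval
\[
J=(l_{s_0}+o_I+\eta,\ h_{s_0}-o_I-\eta).
\]
The process $Y^n-R^{n,\eta}$ is constant on every subinterval of $I$ during which $Y^n$ stays in $J$. Any two points of $Y^n(I)\cap J$ are joined by a piece of the path that stays in $J$. So $Y^n(I)\cap J$ has length at most $\osc_IR^{n,\eta}$, and
\[
\osc_IY^n\le\osc_IR^{n,\eta}+4o_I+2\eta+2\gamma_n .
\]
The processes $l,h$ are tight because $V^\pm$ are continuous, and $\eta$ is arbitrary. Hence $(Y^n)$ is tight in $C([t,T])$.

\medskip\noindent\textit{Step 3: convergence of the coefficients.} By Skorokhod's theorem we may assume that, along a subsequence, $(X^n,Y^n,W^n)\to(X,Y,W)$ uniformly a.s. By Step 1,
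\begin{equation}\label{strip}
V^-(s,X_s)\le Y_s\le V^+(s,X_s),\qquad s\in[t,T].
\end{equation}
In particular $Y_T=\Phi(X_T)$. Krylov's estimate passes to $X$, first for continuous and then for Borel functions.

Given $R,\varepsilon>0$, the Scorza-Dragoni theorem provides a compact subset $E$ of $[0,T)\times\Ball_R(0)$, whose complement in this cylinder has measure less than $\varepsilon$, such that $\Theta$ is continuous on $E\times\R$. The set of $(s,\omega)$ where $(s,X^n_s)\notin E$ or $(s,X_s)\notin E$ has measure at most $C(\varepsilon^{1/(d+1)}+R^{-1})$, uniformly in $n$. Moreover $k_n(s,X^n_s)\to0$ in measure, by \eqref{kn} and Krylov's estimate. Therefore
\begin{equation}\label{conv}
\Theta_n(s,X^n_s,Y^n_s)\to\Theta(s,X_s,Y_s)\quad\text{in measure for } ds\otimes d\mathbb P .
\end{equation}

\noindent\textit{Step 4: identification of the limit.} We omit the arguments of the coefficients and consider the martingales
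\[
m^n=X^n-x-\int_t^\cdot B_n\,ds,\qquad N^n=Y^n-y_0+\int_t^\cdot F_n\,ds .
\]
They are bounded in $L^4$ uniformly in $n$; for $N^n$ this follows from \eqref{confine}. Hence $\E\int_t^T|Z_n|^2ds\le\E|N^n_T|^2\le C$. Thus \eqref{conv} holds in $L^1(ds\otimes d\mathbb P)$, and $Z_s:=\hat z(s,X_s,Y_s)$ is square integrable by Fatou's lemma.

The processes $W^n$, $m^n$, $N^n$ and
\begin{gather*}
W^n(W^n)^*-(\cdot-t)I,\qquad m^n(m^n)^*-\int_t^\cdot S_nS_n^*\,ds,\\
m^n(W^n)^*-\int_t^\cdot S_n\,ds,\qquad N^n(W^n)^*-\int_t^\cdot Z_n\,ds
\end{gather*}
are martingales for the filtration of $(X^n,Y^n,W^n)$. They are bounded in $L^2$ and converge in probability at each time. Their limits are therefore continuous martingales for the usual augmentation of the filtration of $(X,Y,W)$.

Let $m=X-x-\int_t^\cdot B\,ds$ and $N=Y-y_0+\int_t^\cdot F\,ds$. By L\'evy's theorem $W$ is a Brownian motion, and
\[
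d\langle m\rangle=SS^*ds,\qquad d\langle m,W\rangle=S\,ds,\qquad d\langle N,W\rangle=Z\,ds .
\]
The first two identities give $m=\int_t^\cdot S\,dW$. The third shows that $M:=N-\int_t^\cdot Z\,dW$ is a square integrable martingale orthogonal to $W$.

Finally, \eqref{strip} gives $\pi(s,X_s,Y_s)=Y_s$. So $B,S,F$ are the original coefficients evaluated at $(s,X_s,Y_s,Z_s,\hat u(s,X_s))$. We have obtained an admissible system with $u_s=\hat u(s,X_s)$ and $Y_t=y_0$. \eop

\begin{remark}
$(i)$ If $\sigma$ does not depend on $u$, the bound $Y_t\ge V(t,x)$ also holds for relaxed controls, in which $b$ and $f$ are integrated against a measure $\mu_s(du)$. It suffices to integrate \eqref{sub} against $\mu_s$. Thus $\hat u$ is also optimal among the relaxed controls of \cite{BKMM}.

$(ii)$ Assumption (A3) cannot be dropped. In the classical example $d=1$, $\sigma=0$, $b=u\in\{-1,1\}$, $f=x^2\wedge1$, $\Phi=0$, started at $x=0$, the infimum is $0$ and is not attained.

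$(iii)$ We do not claim that $M$ vanishes, or that the optimal system is adapted to the filtration of $W$. The proof uses in an essential way that $Y$ is scalar.
\end{remark}

\section{Appendix}

\subsection*{Appendix A: Pointwise derivatives of the limit}

\textbf{Proof of Lemma \ref{jets}.} We begin with $(ii)$. Let $P$ be the polynomial of the subjet, with $P(\xi)=V(\xi)$, and fix $\eta\in(0,1]$. For $r\le1$ small and then $n$ large, we have $V-P\ge-\eta r^2/8$ and $|V_n-V|\le\eta r^2/8$ on $\bar C_r(\xi)$. The function
\[
v=V_n-P+\eta\big(\rho(\cdot-\xi)-r^2/2\big)
\]
is nonnegative on $\partial'C_r(\xi)$, and $\mu=-\min v\in[3\eta r^2/8,3\eta r^2/4]$. Almost everywhere on the set $\Sigma$ of (T4),
\[
|DV_n-p|\le(3+|A|)r,\qquad\partial_tV_n\ge q-\eta,\qquad D^2V_n\ge A-2\eta I .
\]
By \eqref{pucci}, $\partial_tv+\Pu^-(D^2v)\le\Lambda$ a.e. on $\Sigma$, with $\Lambda$ independent of $\eta,r,n$. Hence $|\Sigma|\ge c\,\eta^{d+1}|C_r|$, with $c>0$ independent of $\eta,r,n$. For $r$ small enough, $\Sigma\cap E$ therefore has positive measure. We take $\eta=1/(2j)$, $r\le1/j$ small, $n_j\ge j$ large, and $\xi_j\in\Sigma\cap E$ outside the exceptional null sets. Passing to the limit in \eqref{pucci} gives $q+\Pu^-(A)\le K(1+|p|)$. The argument for $-V$ is the same.

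$(i)$ Take any cylinder $C_r(\xi_0)$ with closure in $Q$ and $r\le1$. Choose $\Lambda_0\ge1$ with $\Lambda_0r^2\ge16\sup_n\|V_n\|_\infty$. For large $n$ apply (T4) to
\[
v=V_n-V_n(\xi_0)+\Lambda_0\big(\rho(\cdot-\xi_0)-r^2/2\big).
\]
Here $\mu\in[\Lambda_0r^2/2,5\Lambda_0r^2/8]$. Almost everywhere on the corresponding set $\Sigma_n$ we have $|DV_n|\le3\Lambda_0$, and so $\partial_tv+\Pu^-(D^2v)\le C\Lambda_0$. Thus $|\Sigma_n|\ge c|C_r|$, where $c>0$ depends only on $d,\delta,K$. The set $\limsup_n\Sigma_n$ satisfies the same bound.

At each point $\xi$ of this set, let $n\to\infty$ along a subsequence and use the boundedness of $V$ outside the cylinder. We find $p^-$ and $R$ such that
\begin{equation}\label{below}
V(\xi+h)\ge V(\xi)+p^-h'-R\rho(h)\qquad\text{whenever }h_0\ge0,\ \xi+h\in\bar Q .
\end{equation}
The points with this property fill a fixed proportion of every cylinder. By Lebesgue's density theorem they have full measure. Likewise, for a.e. $\xi$ there are $p^+$ and $R$ such that
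\begin{equation}\label{above}
V(\xi+h)\le V(\xi)+p^+h'+R\rho(h)\qquad\text{whenever }h_0\ge0,\ \xi+h\in\bar Q .
\end{equation}

Let $E_R$ be the compact set of $\xi=(t,x)\in\bar Q$ with $|x|\le R$ at which \eqref{below} and \eqref{above} hold for some $p^\pm(\xi)$ of norm at most $R$. For $s$ larger than the first time coordinate of $E_R$, put
\begin{align*}
\psi^-(s,x')&=\sup_{(t,x)\in E_R,\ t\le s}\big\{V(t,x)+p^-(t,x)(x'-x)-R\rho(s-t,x'-x)\big\},\\
\psi^+(s,x')&=\inf_{(t,x)\in E_R,\ t\le s}\big\{V(t,x)+p^+(t,x)(x'-x)+R\rho(s-t,x'-x)\big\}.
\end{align*}
Then $\psi^-\le V\le\psi^+$, with equality on $E_R$. The functions $R(s+|x'|^2)\mp\psi^\pm$ are finite, convex in $x'$ and nondecreasing in $s$. By (T5), $\psi^\pm$ are twice differentiable at a.e. density point of $E_R$. At such a point their expansions coincide, since $\psi^+-\psi^-$ vanishes on $E_R$. Hence $V$ is twice differentiable there. Letting $R\to\infty$ proves $(i)$. \eop

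\subsection*{Appendix B: Reduction to a bounded generator}

Let $g=f/(1+y^2+|z|^2)$. By (A2), the functions $g$, $gy$ and $gz$ are bounded by $3K$, and $f=g+(gy)y+(gz)z^*$. By the formula for linear BSDEs, every admissible system satisfies $|Y|\le L_0:=e^{3KT}(K+3KT)$. Put
\[
b'=b+g\,\sigma z^*,\qquad f'=g+(gy)\big((-L_0\vee y)\wedge L_0\big).
\]
The data $(b',\sigma,f',\Phi)$ satisfy \textbf{(A)}, with a larger constant, and $f'$ is bounded. By the same formula, their admissible systems also satisfy $|Y|\le L_0$, so the truncation is never active.

Let $c_s=g(s,X_s,Y_s,Z_s,u_s)Z_s$, a bounded process. Girsanov's transformation, with the new Brownian motion $W-\int_t^\cdot c_s^*\,ds$, turns a solution for $(b,\sigma,f,\Phi)$ into a solution for $(b',\sigma,f',\Phi)$. The kernel $-c$ gives the converse. In both directions $M$ remains a local martingale, because $\langle M,W\rangle=0$. Since $Y$ is bounded, It\^o's formula for $Y^2$ shows that $Z$ and $M$ remain square integrable. The measures are equivalent and $(X,Y,Z,M,u)$ is unchanged. Hence Theorem \ref{main} for the new data implies it for the original ones.

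\subsection*{Appendix C: The example}

\textbf{Proof of Proposition \ref{example}.} Let $\U$ be a point, $b=0$, $\Phi=\arctan$, and write $r_-=\max(-r,0)$. Put
\[
\sigma(x,y,z)=\max\Big\{1,\ 3-\frac{2|z-3\Phi'(x)|+(y-\Phi(x))_-}{\Phi'(x)}\Big\},\qquad
f=2-\sigma-\tfrac12\sigma^2\Phi'' .
\]
These data are bounded and continuous, and $1\le\sigma\le3$. For an admissible system let $\sigma_s=\sigma(X_s,Y_s,Z_s)$, $\Delta=Y-\Phi(X)$ and $\zeta_s=Z_s-\Phi'(X_s)\sigma_s$. Then
\[
d\Delta_s=(\sigma_s-2)\,ds+\zeta_s\,dW_s+dM_s,\qquad\Delta_T=0,
\]
and the definition of $\sigma$ gives
\begin{equation}\label{gap}
\zeta_s\ge|Z_s-3\Phi'(X_s)|+(\Delta_s)_-\qquad\text{whenever }\sigma_s>1 .
\end{equation}
Thus, for $\eta>0$, we have $\sigma_s-2\le|\zeta_s|/\eta$ on $\{\Delta_s<-\eta\}$. It\^o's formula yields
\[
\E(\Delta_s+\eta)_-^2\le\eta^{-2}\int_s^T\E(\Delta_r+\eta)_-^2\,dr .
\]
By Gronwall's lemma $\Delta\ge-\eta$ for every $\eta>0$, so $Y_t\ge\Phi(x)$.

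Now let $\sigma_s=3$ on the first half of $[t,T]$ and $\sigma_s=1$ on the second half. The processes
\[
X=x+\int_t^\cdot\sigma_s\,dW_s,\quad Y_s=\Phi(X_s)+\min(s-t,T-s),\quad Z_s=\Phi'(X_s)\sigma_s,\quad M=0
\]
form an admissible system with cost $\Phi(x)$. Hence $V(t,x)=\Phi(x)$.

If $Y_s=V(s,X_s)$ on $[t,T]$, then $\Delta=0$, so $\zeta_s=0$ and $\sigma_s=2$ a.e. By \eqref{gap} this forces $Z_s=3\Phi'(X_s)$, and then $\sigma_s=3$, a contradiction. \eop

\end{document}
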